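\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bo}{\boldsymbol{o}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of the Regret Bounds for\\ Stochastic $k$-Submodular Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the five $\alpha$-regret bounds of Nie, Aggarwal and Quinn for stochastic $k$-submodular bandits with full-bandit feedback. The original proof carries error terms through five offline analyses. In the two unconstrained problems we remove the noise before the analysis starts: shrinking the true marginal gains toward zero preserves pairwise monotonicity and puts them below the positive parts of their estimates. The three constrained problems follow from one inequality for the best feasible extension of the current solution. The proof covers the original algorithms and ratios, gives smaller robustness constants, and replaces $\log T$ by $\log(2nk)$ in the regret.
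\end{abstract}

\section{INTRODUCTION}

Placing sensors of several kinds, or seeding several topics in a social network, means choosing some of $n$ elements and giving each one of $k$ types. Diminishing returns in such tasks are described by $k$-submodular functions. If the task is repeated $T$ times and only a noisy total reward is seen each time, it becomes a stochastic combinatorial multi-armed bandit (CMAB) problem with full-bandit feedback.

\citet{naq} obtained the first sublinear $\alpha$-regret bounds for this problem, in five settings. In each they show that an offline algorithm is robust to errors in its value oracle, and then apply the explore-then-commit theorem of \citet{framework}. Most of the work is in the robustness proofs. The estimated function need not be $k$-submodular, so each case of each offline analysis is redone with error terms.

\medskip\noindent{\bf Our Contributions: }
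We give a simpler proof of their result, in the following slightly stronger form. The terms are defined in Section~\ref{sec:bg}.

\begin{theorem}\label{thm:main}
For each row of Table~\ref{tab} there is a polynomial-time $(\alpha,\delta,N)$-robust algorithm whose explore-then-commit version satisfies, for every $T\ge1$,
\[
\E[\mathcal R_T]=\cO\bigl(L\,K^{1/3}\,T^{2/3}\log(2nk)^{1/3}\bigr).
\]
\end{theorem}

\begin{table}[h]
\centering
\caption{The five settings. $B$ is the total budget and $M$ is the rank of the matroid. A total size constraint is a uniform matroid. $^*$One more query is made if $f(\mathbf 0)$ is unknown; \citet{naq} normalize it to $0$.}\label{tab}
\smallskip\small
\begin{tabular}{llcccc|cc}
\toprule
Objective & Constraint & $\alpha$ & $L$ & $K$ & $N$ & Earlier $\delta$ & Our $\delta$\\
\midrule
Non-monotone & None & $1/2$ & $n$ & $k$ & $nk^{\,*}$ & $20n$ & $3n$\\
Monotone & None & $\frac{k}{2k-1}$ & $n$ & $k$ & $nk^{\,*}$ & $(16-\frac2k)n$ & $\frac{6k-2}{2k-1}n$\\
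Monotone & Individual size & $1/3$ & $\min\{B,n\}$ & $nk$ & $nkL$ & $\frac43(B+1)$ & $\frac43L$\\
Monotone & Matroid & $1/2$ & $M$ & $nk$ & $nkM$ & $M+1$ & $M$\\
Non-monotone & Matroid & $1/3$ & $M$ & $nk$ & $nkM$ & $\frac43(M+1)$ & $\frac43M$\\
\bottomrule
\end{tabular}
\end{table}

Three changes shorten the proof.
\begin{itemize}
\item Without constraints, we soft-threshold the true marginal gains (Lemma~\ref{lem:shrink}). The noiseless inequality for a sampling rule then applies as it stands. This is the main new step. It replaces both noisy case analyses, and no approximate $k$-submodularity of the estimates is needed.
\item We compare the current solution with its best feasible extension. There are no hybrid sequences or invariants to maintain, and no lemmas on the support of an optimal solution. One inequality (Lemma~\ref{lem:greedy}) serves all three constrained settings.
\item We allow the oracle error to be random and bound its expectation (Lemma~\ref{lem:sum}). The regret bound then follows directly, with no conditioning on a clean event.
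\end{itemize}
The only outside facts used are the two basic marginal properties of $k$-submodular functions, Hoeffding's lemma, and the Jensen and AM--GM inequalities.

\medskip\noindent{\bf Related works: }
The algorithms analyzed here are all known. We list their origins and the ideas we borrow.

\paragraph{$k$-submodular CMAB}
The proof of \citet{naq} is the only earlier one we know for these bounds. The definition of robustness and the explore-then-commit procedure come from \citet{framework}. \citet{aggarwal} obtains better non-monotone ratios and $\sqrt T$ regret under stronger feedback, which allows queries at points other than the action played.

\paragraph{Offline $k$-submodular maximization}
Charging the loss of a comparison solution to the gain of the algorithm is the usual method in this area \citep{wz,ity,oy,sakaue,sun}. The noiseless condition \eqref{eq:rule} and the power rule of Section~\ref{sec:mono} are from \citet{ity}, and the rule has a precursor in \citet{ds}. The top-two rule of Section~\ref{sec:nonmono} and its noiseless inequality are due to \citet{chen}, who use them to beat the ratio $1/3$ under constraints with an exact oracle. We reprove both noiseless inequalities. Extendible systems, and the analysis of greedy through best extensions, are taken from the work of \citet{mestre} on linear objectives. We do not try to improve the approximation ratios or the exponent of $T$.

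\section{BACKGROUND}\label{sec:bg}

\subsection{$k$-Submodular Functions}

Let $V=[n]$. A solution is a vector $\bx\in\{0,1,\dots,k\}^V$, where $\bx(e)$ is the type of $e$ and $0$ means unassigned. Its support $\supp(\bx)$ is the set of assigned elements. To \emph{erase} an element is to set its entry to $0$, and $\bs\preceq\bx$ means that $\bs$ arises from $\bx$ by erasing elements. If $\bx(e)=0$ and $i\in[k]$, then $\bx+(e,i)$ is the result of giving type $i$ to $e$, and $\Delta_{e,i}f(\bx)=f(\bx+(e,i))-f(\bx)$. We write $[x]_+=\max\{x,0\}$. Inequalities between real vectors are coordinatewise.

A function $f$ is $k$-submodular exactly when it has the following two properties \citep{wz}, which can be taken as the definition.
\begin{itemize}
\item \textbf{Orthant submodularity:} $\Delta_{e,i}f(\bs)\ge\Delta_{e,i}f(\bx)$ if $\bs\preceq\bx$ and $\bx(e)=0$.
\item \textbf{Pairwise monotonicity:} $\Delta_{e,i}f(\bx)+\Delta_{e,j}f(\bx)\ge0$ if $\bx(e)=0$ and $i\ne j$.
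\end{itemize}
It is \emph{monotone} if all marginal gains are nonnegative. In the non-monotone settings $k\ge2$, as the proofs of \citet{naq} also require.

\paragraph{Constraints}
The feasible set $D$ is of one of three kinds. Without constraints it contains every solution. Under \emph{individual size} constraints, at most $B_i$ elements may have type $i$, and $B=\sum_iB_i$. Under a \emph{matroid} constraint, the support must be independent in a given matroid on $V$ of rank $M$.

In each case $D$ is closed under erasing. All its maximal members have the same support size $L$, listed in Table~\ref{tab}, and we ignore the trivial case $L=0$. A pair $(e,i)$ is \emph{available} at $\bs$ if $\bs(e)=0$ and $\bs+(e,i)\in D$.

\subsection{Problem Statement}

In round $\tau=1,\dots,T$ the learner plays some $\bx_\tau\in D$ and sees only a reward in $[0,1]$. The reward is a fresh sample from a distribution determined by $\bx_\tau$, with mean $f(\bx_\tau)$, where $f$ is $k$-submodular. Let $\OPT$ maximize $f$ over $D$. The expected $\alpha$-regret is
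\[
\E[\mathcal R_T]=\alpha Tf(\OPT)-\E\sum_{\tau=1}^Tf(\bx_\tau).
\]
It never exceeds $T$.

\subsection{Offline-to-Online Framework}

\begin{definition}[\citealp{framework}]
An offline algorithm is \emph{$(\alpha,\delta,N)$-robust} if it makes at most $N$ value queries, all in $D$, and its output $\bs$ satisfies $\E f(\bs)\ge\alpha f(\OPT)-\delta\varepsilon$ whenever the answers come from a function $\hat f$ with $|\hat f-f|\le\varepsilon$ on $D$.
\end{definition}

The explore-then-commit procedure C-ETC runs such an algorithm and answers each query with the average reward of $m$ plays of the queried solution. It plays the output in all remaining rounds.

Each algorithm below starts at $\bs_0=\mathbf 0$ and takes $L$ steps. Step $j$ makes some queries and then adds one available pair, possibly at random, to obtain $\bs_j$. Let $\varepsilon_j$ be the largest absolute error in the answers received before this choice, and let $\E_j$ denote expectation over the choice given everything before it. Define the value of the best extension of $\bs\in D$ by
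\[
F(\bs)=\max\{f(\bx):\bx\in D,\ \bs\preceq\bx\}.
\]

\begin{lemma}\label{lem:sum}
Let $c,d\ge0$. Suppose that the algorithm makes at most $N$ queries, all in $D$, and that, whatever the answers, every step satisfies
\begin{equation}\label{eq:step}
\E_j\bigl[F(\bs_{j-1})-F(\bs_j)\bigr]\le c\,\E_j\bigl[f(\bs_j)-f(\bs_{j-1})\bigr]+d\,\varepsilon_j .
\end{equation}
Then it is $(\alpha,\delta,N)$-robust with $\alpha=\frac1{1+c}$ and $\delta=\frac{dL}{1+c}$, and C-ETC satisfies
\begin{equation}\label{eq:regret}
\E[\mathcal R_T]\le Nm+\delta T\sqrt{\frac{\log(2N)}{2m}}\qquad\text{for every }m\ge1.
\end{equation}
\end{lemma}

\begin{proof}
We have $F(\bs_0)=f(\OPT)$, $F(\bs_L)=f(\bs_L)$, $f(\bs_0)\ge0$ and $\varepsilon_j\le\varepsilon_L$. Taking expectations in \eqref{eq:step} and summing over $j$ therefore gives
\begin{equation}\label{eq:offline}
\E f(\bs_L)\ge\alpha f(\OPT)-\delta\,\E\varepsilon_L ,
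\end{equation}
which implies robustness.

For \eqref{eq:regret} we may assume $Nm<T$. The output is then played in the last $T-Nm$ rounds, so the expected total reward is at least $T\,\E f(\bs_L)-Nm$. By \eqref{eq:offline}, $\E[\mathcal R_T]\le Nm+\delta T\,\E\varepsilon_L$.

We finish with the standard maximal inequality. Hoeffding's lemma \citep{hoeffding} says that $\E e^{\theta(X-\E X)}\le e^{\theta^2/8}$ for $X\in[0,1]$ and real $\theta$. Let $Z_u$ be the error of the $u$th answer, or $0$ if there is no such query. Conditioning on the history before that query gives $\E e^{\pm\theta Z_u}\le e^{\theta^2/(8m)}$. By Jensen's inequality, for $\theta>0$,
\[
e^{\theta\E\varepsilon_L}\le\sum_{u=1}^N\E\bigl[e^{\theta Z_u}+e^{-\theta Z_u}\bigr]\le2Ne^{\theta^2/(8m)}.
\]
The choice $\theta=\sqrt{8m\log(2N)}$ yields $\E\varepsilon_L\le\sqrt{\log(2N)/(2m)}$.
\end{proof}

From now on, put $\lambda=\log(2nk)$ and $m=\lceil(T/K)^{2/3}\lambda^{1/3}\rceil$. Every row of Table~\ref{tab} has $N\le2KL$, $\delta\le4L$ and $\log(2N)\le2\lambda$. For $T\ge K$, \eqref{eq:regret} thus becomes
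\begin{equation}\label{eq:rate}
\E[\mathcal R_T]\le2KL+6LK^{1/3}T^{2/3}\lambda^{1/3}=\cO\bigl(LK^{1/3}T^{2/3}\lambda^{1/3}\bigr).
\end{equation}
For $T<K$ the last bound holds because $T\le K^{1/3}T^{2/3}$. To prove Theorem~\ref{thm:main}, it remains to check \eqref{eq:step} in each setting. In doing so we fix a step and write $\bs=\bs_{j-1}$ and $\varepsilon=\varepsilon_j$, with $\hat f$ for the answers received.

\begin{remark}
\citet{naq} assume $T\ge nk$ and have $\log T$ in place of $\lambda$. Since $\lambda\le2\log T$ for $T\ge\max\{nk,2\}$, their bounds follow. Their own sample size $m=\Theta((T/K)^{2/3}\log(T)^{1/3})$ can also be inserted in \eqref{eq:regret}, and gives the rates they state.
\end{remark}

\section{Non-monotone Functions without Constraints}\label{sec:nonmono}

\subsection{Algorithm}

A \emph{rule} maps each nonzero $z\in\mathbb R^k_{\ge0}$ to a probability vector $p$ supported on the positive coordinates of $z$. The algorithm visits the elements in a fixed order. At element $e$ it computes
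\[
\hat y_i=\hat f(\bs+(e,i))-\hat f(\bs),\qquad z_i=[\hat y_i]_+\qquad(i\in[k]),
\]
and draws the type of $e$ from $p$. If $z=0$, any $p$ may be used. The answer $\hat f(\bs)$ is kept from the previous step, so there are $nk$ queries besides the one at $\mathbf 0$.

In this section we use the \emph{top-two rule} of \citet{chen}. Number the types so that $z_1\ge z_2\ge\dots\ge z_k$, and set $p_i=z_i/(z_1+z_2)$ for $i=1,2$.

\subsection{Robustness}

The next lemma applies to any rule, and to monotone functions as well. Call $b\in\mathbb R^k$ \emph{admissible} if $b_i+b_{i'}\ge0$ for all $i\ne i'$; in the monotone setting, require $b\ge0$ instead. The vector of true marginal gains of an element is always admissible, and an admissible vector has a nonnegative largest entry.

\begin{lemma}\label{lem:shrink}
Let $c\ge0$, and suppose that for every nonzero $z\ge0$ the rule satisfies
\begin{equation}\label{eq:rule}
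\max_ib_i-\langle p,b\rangle\le c\,\langle p,z\rangle\qquad\text{for all admissible }b\le z .
\end{equation}
Then the algorithm satisfies \eqref{eq:step} with this $c$ and $d=4+2c$.
\end{lemma}

\begin{proof}
Let $\bo$ attain $F(\bs)$, and let $\bt$ be $\bo$ with $e$ erased, so that $\bs\preceq\bt$. Put $a_i=\Delta_{e,i}f(\bt)$, $y_i=\Delta_{e,i}f(\bs)$ and $\eta=2\varepsilon$. Then $|y_i-\hat y_i|\le\eta$, and $a\le y$ by orthant submodularity. Whether or not $\bo$ assigns $e$, we have $F(\bs)\le f(\bt)+\max_ia_i$. Also $F(\bs+(e,i))\ge f(\bt)+a_i$. So the expected drop in $F$ is at most $\max_ia_i-\langle p,a\rangle$.

Now shrink $a$ toward zero:
\[
b_i=\sigma(a_i),\qquad\text{where }\sigma(x)=\operatorname{sign}(x)\,[\,|x|-\eta\,]_+ .
\]
The map $\sigma$ is odd and nondecreasing, so it preserves the relations $a_i\ge-a_{i'}$ and $a_i\ge0$. Hence $b$ is admissible. Moreover $b_i\le[a_i-\eta]_+\le z_i$, so \eqref{eq:rule} applies to $b$. (If $z=0$, then $b$ is admissible and nonpositive, so $b=0$ and \eqref{eq:rule} is trivial.) Since $|a_i-b_i|\le\eta$,
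\[
\max_ia_i-\langle p,a\rangle\le c\,\langle p,z\rangle+2\eta .
\]

Finally, $\langle p,z\rangle\le\langle p,y\rangle+\eta$. For $z\ne0$ this holds because $z=\hat y$ on the support of $p$. For $z=0$, all $y_i\le\eta$, and admissibility of $y$ gives $y_i\ge-\eta$ for all $i$. As $\langle p,y\rangle$ is the expected gain in $f$, we obtain \eqref{eq:step} with error $(2+c)\eta$.
\end{proof}

\begin{proposition}\label{prop:nonmono}
With the top-two rule, \eqref{eq:step} holds with $c=1$ and $d=6$. Hence $\alpha=\frac12$ and $\delta=3n$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:shrink}, it suffices to check \eqref{eq:rule} with $c=1$. If $b_1$ is a largest entry of $b$, the left side is $p_2(b_1-b_2)\le2p_2b_1\le2p_2z_1$. Otherwise $\max_ib_i\le z_2$, and since $-b_1\le b_2$, the left side is at most $z_2+(p_1-p_2)b_2\le2p_1z_2$. Both bounds equal
\[
\frac{2z_1z_2}{z_1+z_2}\le\frac{z_1^2+z_2^2}{z_1+z_2}=\langle p,z\rangle.\qedhere
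\]
\end{proof}

\begin{remark}
\citet{naq} use the geometric rule of \citet{ity} here. Theorem~\ref{thm:main} does not need that rule, but Appendix~\ref{app} checks \eqref{eq:rule} for it too. The results of this section therefore hold for their algorithm with the same constants.
\end{remark}

\subsection{Regret Bound}

Taking $L=n$ and $K=k$ in \eqref{eq:rate} gives the first row of Table~\ref{tab}.

\begin{corollary}
For non-monotone $f$ without constraints, C-ETC has expected $\frac12$-regret $\cO(nk^{1/3}T^{2/3}\lambda^{1/3})$.
\end{corollary}

\section{Monotone Functions without Constraints}\label{sec:mono}

We run the same algorithm with the \emph{power rule} $p_i=z_i^{k-1}/\beta$, where $\beta=\sum_iz_i^{k-1}$ \citep{ity}. This is the algorithm of \citet{naq}, with positive parts taken in the numerators as well as in $\beta$ so that $p$ is a probability vector.

\begin{proposition}
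For monotone $f$ and the power rule, \eqref{eq:step} holds with $c=1-\frac1k$ and $d=6-\frac2k$. Hence $\alpha=\frac k{2k-1}$ and $\delta=\frac{6k-2}{2k-1}n$.
\end{proposition}

\begin{proof}
Let $0\le b\le z$, and let $b_\ell$ be a largest entry. Applying AM--GM to each term,
\[
b_\ell-\langle p,b\rangle\le(1-p_\ell)z_\ell
=\frac1\beta\sum_{i\ne\ell}z_\ell z_i^{k-1}
\le\frac1\beta\sum_{i\ne\ell}\frac{z_\ell^k+(k-1)z_i^k}{k}
=\Bigl(1-\frac1k\Bigr)\langle p,z\rangle .
\]
This is \eqref{eq:rule}, so Lemma~\ref{lem:shrink} applies.
\end{proof}

\begin{corollary}
For monotone $f$ without constraints, C-ETC has expected $\frac k{2k-1}$-regret $\cO(nk^{1/3}T^{2/3}\lambda^{1/3})$.
\end{corollary}

\section{Monotone Functions with Individual Size Constraints}

The three remaining settings use the greedy algorithm \citep{oy,sakaue,sun}. Each step queries $\hat f(\bs+(e,i))$ for all available pairs and adds a pair with the largest answer. This takes at most $nkL$ queries.

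Following \citet{mestre}, call $D$ \emph{$q$-extendible} if the following holds. Whenever $\bs\preceq\bo\in D$ and $(e,i)$ is available at $\bs$, one can erase at most $q$ elements of $\bo$ to get a solution $\bt\succeq\bs$ at which $(e,i)$ is available.

\begin{lemma}\label{lem:greedy}
Let $D$ be $q$-extendible. Suppose greedy adds $(e,i)$ to $\bs$, and put $g=\Delta_{e,i}f(\bs)+2\varepsilon$. Every pair available at $\bs$ has true marginal gain at most $g$ there. If $g\ge0$, some $\bt\succeq\bs$ with $\bt(e)=0$ satisfies
\begin{equation}\label{eq:greedy}
F(\bs)-F(\bs+(e,i))\le qg-\Delta_{e,i}f(\bt).
\end{equation}
In particular, for monotone $f$, \eqref{eq:step} holds with $c=q$ and $d=2q$.
\end{lemma}

\begin{proof}
The first claim holds because greedy compares answers with errors at most $\varepsilon$. Let $\bo$ attain $F(\bs)$, and take $\bt$ from the definition of extendibility. Each erased pair is available at $\bs$, since $D$ is closed under erasing. Restoring these pairs one at a time, orthant submodularity gives $F(\bs)=f(\bo)\le f(\bt)+qg$. On the other hand, $\bt+(e,i)$ is feasible, so $F(\bs+(e,i))\ge f(\bt)+\Delta_{e,i}f(\bt)$. Subtracting proves \eqref{eq:greedy}. For monotone $f$, both $g$ and $\Delta_{e,i}f(\bt)$ are nonnegative, so the drop in $F$ is at most $qg$.
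\end{proof}

\begin{proposition}
Individual size constraints are $2$-extendible. Hence, for monotone $f$, greedy has $\alpha=\frac13$ and $\delta=\frac43L\le\frac43B$.
\end{proposition}

\begin{proof}
Erase $e$ from $\bo$ if it is assigned. If $B_i$ elements of type $i$ remain, also erase one of them outside $\supp(\bs)$. One exists because $\bs$ has fewer than $B_i$ elements of type $i$. Lemma~\ref{lem:greedy} now gives $c=2$ and $d=4$.
\end{proof}

\begin{corollary}
For monotone $f$ with individual size constraints, C-ETC has expected $\frac13$-regret $\cO(n^{1/3}k^{1/3}BT^{2/3}\lambda^{1/3})$.
\end{corollary}

\section{Monotone Functions with Matroid Constraints}

\begin{proposition}\label{prop:matroid}
Matroid constraints are $1$-extendible. Hence, for monotone $f$, greedy has $\alpha=\frac12$ and $\delta=M$.
\end{proposition}

\begin{proof}
Let $O=\supp(\bo)$. If $e\in O$, erase $e$. Otherwise use the augmentation axiom to add elements of $O$ to the independent set $\supp(\bs)\cup\{e\}$ until it has size at least $|O|$. The resulting independent set omits at most one element of $O$; erase that element, if any, from $\bo$. Lemma~\ref{lem:greedy} now gives $c=1$ and $d=2$.
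\end{proof}

\begin{corollary}
For monotone $f$ with a matroid constraint, C-ETC has expected $\frac12$-regret $\cO(n^{1/3}k^{1/3}MT^{2/3}\lambda^{1/3})$.
\end{corollary}

\section{Non-Monotone Functions with Matroid Constraints}

The marginal gain in \eqref{eq:greedy} may now be negative. As in \citet{wz} and \citet{sun}, a second type controls it.

\begin{proposition}
For non-monotone $f$ with a matroid constraint, greedy satisfies \eqref{eq:step} with $c=2$ and $d=4$. Hence $\alpha=\frac13$ and $\delta=\frac43M$.
\end{proposition}

\begin{proof}
In the notation of Lemma~\ref{lem:greedy}, choose a type $i'\ne i$. Both $(e,i)$ and $(e,i')$ are available at $\bs$, and their gains have a nonnegative sum, so $g\ge0$. By Proposition~\ref{prop:matroid}, \eqref{eq:greedy} holds with $q=1$. Its right side is at most $2g$, because
\[
-\Delta_{e,i}f(\bt)\le\Delta_{e,i'}f(\bt)\le\Delta_{e,i'}f(\bs)\le g.\qedhere
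\]
\end{proof}

\begin{corollary}
For non-monotone $f$ with a matroid constraint, C-ETC has expected $\frac13$-regret $\cO(n^{1/3}k^{1/3}MT^{2/3}\lambda^{1/3})$.
\end{corollary}

This completes the proof of Theorem~\ref{thm:main}. The two results for a total size budget $B$ are the case of a uniform matroid, where $M\le B$.

\section{Conclusion}

All five regret bounds of \citet{naq} follow from the one-step inequality \eqref{eq:step}. Noise enters that inequality through soft-thresholding in the randomized algorithms and through a $2\varepsilon$ slack in the greedy choice. Lemma~\ref{lem:shrink} assumes no continuity of the rule, so any other rule satisfying the noiseless condition \eqref{eq:rule} yields a full-bandit algorithm with no further error analysis.

\appendix
\section{Proof of Proposition~\ref{prop:nonmono} for the Geometric Rule}\label{app}

Sort $z$ in decreasing order and let $r$ be its number of positive entries. For $r\le2$, the geometric rule coincides with the top-two rule. For $r\ge3$, it sets $p_i=2^{-i}$ for $i<r$ and $p_r=2^{-(r-1)}$. We verify \eqref{eq:rule} with $c=1$ for $r\ge3$, condensing the noiseless argument of \citet{ity}.

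Let $b\le z$ be admissible. Any probability vector $w$ with entries at most $\frac12$ has $\langle w,b\rangle\ge0$ (see also \citealp[Lemma~2]{aggarwal}). This is clear if $b\ge0$. If some $b_i<0$, every other entry is at least $|b_i|$, so $\langle w,b\rangle\ge(1-2w_i)|b_i|\ge0$.

Let $b_\ell$ be a largest entry. We must show $\langle p,z\rangle+\langle p,b\rangle\ge b_\ell$. If $\ell\ge r$, then $\langle p,z\rangle\ge z_\ell\ge b_\ell$, and $\langle p,b\rangle\ge0$ by the preceding paragraph.

If $\ell<r$, then $\sum_{i>\ell}p_i=p_\ell$. Using $z_i\ge b_\ell$ for $i\le\ell$ and $z_i\ge b_i$ for $i>\ell$, we get
\[
\langle p,z\rangle+\langle p,b\rangle\ge b_\ell+\sum_{i<\ell}p_ib_i+\sum_{i>\ell}2p_ib_i .
\]
The weights in the two sums total $(1-2p_\ell)+2p_\ell=1$. Each is at most $\frac12$, since $p_1=\frac12$ and $p_i\le\frac14$ for $i\ge2$. The two sums together are therefore nonnegative, and Lemma~\ref{lem:shrink} finishes the proof. \qed

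\end{document}
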